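\documentclass[a4paper,11pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm}

\title{Optimal finite approximations of simple games\\
with Nakamura number greater than three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\mathrm{loss}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\maketitle

\begin{abstract}
A simple game has a nonempty core at every profile over $m$ alternatives exactly when its Nakamura number exceeds~$m$. We determine how many players such a game needs. Fix $m\ge3$, and let countably many players have independent, uniformly random rankings. For every measurable game with Nakamura number greater than~$m$, some game with a finite carrier (hence computable), again with Nakamura number greater than~$m$, reproduces each of its strict rankings except with probability~$\varepsilon$. We prove that the carrier size required in the worst case is $\varepsilon^{-\alpha_m+o(1)}$, where $\alpha_m=h(1/m)/(\log2-h(1/m))$ and $h$ is the binary entropy function. We also show that a measurable game whose rankings no such finite game reproduces to within~$\varepsilon$ has an empty core with probability at least~$\varepsilon^{\beta_m}$. The optimal exponent is $\beta_3=\log32/\log(32/27)=20.398\ldots$ for three alternatives, and $\beta_m=m\log_2m+O(m)$ in general.

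\emph{Journal of Economic Literature} Classifications: C71, C69, D71.
\end{abstract}

\section{Introduction}

A \emph{simple game} ranks one alternative above another when all members of some winning coalition do. Its \emph{Nakamura number} is the least number of winning coalitions with no common member. By the theorem of \citet{nakamura79}, the \emph{core} (the set of undominated alternatives) is nonempty at every profile over $m$ alternatives if and only if this number exceeds~$m$.

\citet{km08b} classify the Nakamura numbers of computable games with countably many players. They find that a nonweak computable game has Nakamura number greater than three only if it is nonstrong, so that it leaves some pairs of alternatives unranked. They also find that, dictatorships aside, the same numbers occur for games with a finite carrier as for games without one.

The latter finding compares the numbers that games attain, rather than the decisions that they make. Suppose that a large or infinite society uses a game that can handle $m$ alternatives. Can a small committee make nearly all of the society's decisions, by a rule that can itself handle $m$ alternatives at \emph{every} profile? How small can the committee be? And what if the society's core is only nonempty with high probability?

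In this paper we answer these questions under \emph{impartial culture}, where the players' rankings are independent and uniformly distributed. We assume that games are measurable, as all games on the recursive coalitions are. We do not assume monotonicity or computability. Let $h$ be the binary entropy function and, for $m\ge3$, put
\begin{equation}\label{constants}
h_m=h(1/m),\qquad \kappa_m=\log2-h_m,\qquad \alpha_m=h_m/\kappa_m .
\end{equation}

Theorem~\ref{thm:carrier} shows that $\varepsilon^{-\alpha_m+o(1)}$ committee members are always sufficient, and sometimes necessary, if each strict ranking may be lost with probability~$\varepsilon$. The committee may also rank pairs that the society does not. Theorem~\ref{thm:core} concerns games that cannot be replaced to within~$\varepsilon$ by such a committee of any finite size. Their core is empty with probability at least~$\varepsilon^{\beta_m}$. We find the best exponent $\beta_m$ exactly for $m=3$ and asymptotically for large~$m$; its exact value for $m\ge4$ is left open. Table~\ref{summary} lists the exponents.

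\begin{table}[ht]
\caption{Optimal Exponents under Impartial Culture}\label{summary}
\begin{center}
\begin{tabular}{cll}\hline\hline
Alternatives $m$ & Carrier size: $\alpha_m$ & Empty core: $\beta_m$\\ \hline
3 & $11.239\ldots$ & $20.398\ldots$\\
4 & $4.298\ldots$ & finite, $\ge19.99$\\
5 & $2.596\ldots$ & finite, $\ge22.24$\\
10 & $0.883\ldots$ & finite, $\ge40.15$\\
$m\to\infty$ & $(1+o(1))(\log_2m)/m$ & $m\log_2m+O(m)$\\ \hline
\end{tabular}
\end{center}
\end{table}

Two features of the results deserve comment. First, \emph{a Nakamura number greater than three forces a game to be approximately contained in a small computable one}. The number three is the exact threshold, since majority games admit no bound on the committee size (Remark~\ref{rem:majority}). Beyond the threshold, the more alternatives a game can handle, the smaller the exponent. Second, \emph{unranked pairs can conceal irrationality very effectively}. For rules that rank every pair, the quantitative Arrow theorems of \citet{kalai02}, \citet{mossel12} and \citet{keller12} bound the probability of a cycle in terms of the distance from a transitive rule, and Keller shows that the optimal exponent is~3. The corresponding exponent here exceeds~20 for three alternatives.

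\bigskip

We close the Introduction with the closest earlier work and the origins of the method.

In combinatorial language, a game with Nakamura number greater than~$m$ is an \emph{$m$-wise intersecting family}, and a game with a small carrier is a \emph{junta}. Theorem~\ref{thm:carrier} thus gives the optimal exponent for approximating such a family by an $m$-wise intersecting junta under the uniform measure. \citet{df09} introduced junta approximations of intersecting families. \citet{fr18} showed, with tower-type bounds, that the junta can itself be taken intersecting, and \citet{lifshitz20} obtained approximations by $m$-wise intersecting juntas. \citet{af25} improved the Friedgut--Regev bound to a decision tree of depth $\varepsilon^{-O(1)}$, which gives a junta of exponential size. They also proved a removal lemma, that is, a statement of the same kind as Theorem~\ref{thm:core}, for all monotone predicates under distributions of full support, with probability bound $\exp(-\varepsilon^{-O(1)})$.

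Those proofs rely on regularity lemmas or Fourier analysis. Ours choose $m$ winning coalitions from a distribution of maximum-entropy type \citep[cf.][]{csiszar75} and reduce both problems to one inequality about a single player. The reduction uses the mixed conditioning of the sum identity of \citet{ck78}. Sampling in two stages, so that the coalitions become conditionally independent, is also used by \citet{af25}. The extremal examples are built from a design of \citet{cw90}, extended to $m$ parts by \citet{vc15}. Designs of this kind also give the optimal exponent in the arithmetic removal lemma of \citet{fl17}, whose upper bound rests on the polynomial method.

\section{Framework}

\subsection{Simple games}

Let $N=\{1,2,\ldots\}$ be the set of players, and write $[n]=\{1,\ldots,n\}$. The \textbf{coalitions} form a Boolean algebra of subsets of~$N$ that contains the finite sets, for instance the algebra of recursive sets. A \textbf{game} is a collection~$\omega$ of coalitions, called \textbf{winning}. Its \textbf{Nakamura number} $\nu(\omega)$ is the least size of a subcollection with empty intersection, or $+\infty$ if there is none. So $\nu(\omega)>m$ means that any $m$ winning coalitions, not necessarily distinct, have a common member.

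A coalition $J$ is a \textbf{carrier} if $S\in\omega\iff S\cap J\in\omega$ for all coalitions~$S$. A game with a finite carrier is \textbf{finite}. Finite games on the recursive coalitions are computable \citep{km08a}. Put
\[
\bar\omega=\{T\subseteq N: T\supseteq S\text{ for some }S\in\omega\}.
\]
At a profile of individual rankings, an alternative $a$ \textbf{dominates} $a'$ if the set of players who prefer $a$ to~$a'$ belongs to~$\bar\omega$. The \textbf{core} consists of the undominated alternatives. The game \textbf{generated} by a family of sets consists of the coalitions that include one of them.

\subsection{Approximation}

Let the players rank $m$ alternatives independently and uniformly at random. The set of players who prefer $a$ to~$a'$ then has the fair-coin distribution~$\mu$ on~$2^N$. We also write $\mu$ for the uniform distribution on~$2^{[n]}$. A game $\omega$ is \textbf{measurable} if $\bar\omega$ is $\mu$-measurable.\footnote{For a game on the recursive coalitions, computable or not, $\bar\omega$ is a countable union of closed sets.} For measurable games define
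\[
\loss(\omega,\omega')=\mu(\bar\omega\setminus\bar\omega').
\]
This is the probability that $a$ dominates $a'$ under~$\omega$ but not under~$\omega'$. With probability at least $1-m(m-1)\loss(\omega,\omega')$, the core of $\omega'$ is included in that of~$\omega$.

\begin{definition}
Let $s_m(\varepsilon)$ be the least $s$ with the following property. For every measurable game $\omega$ with $\nu(\omega)>m$, there is a game $\omega'$ with a carrier of at most $s$ players such that $\nu(\omega')>m$ and $\loss(\omega,\omega')\le\varepsilon$.
\end{definition}

\begin{definition}
For a measurable game $\omega$, let $\delta_m(\omega)$ be the probability that the core is empty when there are $m$ alternatives, and let
\[
d_m(\omega)=\inf\{\loss(\omega,\omega'):\omega'\text{ is finite and }\nu(\omega')>m\}.
\]
Let $\beta_m$ be the infimum of the $\beta>0$ such that $\delta_m(\omega)\ge d_m(\omega)^\beta$ for all measurable games~$\omega$.
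\end{definition}

Nakamura's theorem gives the easy inequality $\delta_m(\omega)\le m(m-1)d_m(\omega)$.

\begin{remark}\label{rem:majority}
If $\varepsilon<1/4$, then $s_2(\varepsilon)$ is infinite. Indeed, a finite game $\omega'$ with $\nu(\omega')>2$ has $\mu(\bar\omega')\le1/2$, and a game with a carrier of bounded size is asymptotically independent of the majority game on $2n+1$ players. For a similar reason, the loss must be one-sided. The game that requires player~1 together with a majority of $2n+1$ others has an infinite Nakamura number, but it is not close in symmetric difference to any game with a bounded carrier.
\end{remark}

\section{Preliminary Results}

This section proves an inequality about one player and then shows how to sum it over the players.

\medskip

\textbf{Notation}. Logarithms are natural unless a base is shown, $H$ denotes entropy, and $h(p)=-p\log p-(1-p)\log(1-p)$. We fix $m\ge3$ and write
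\[
\kappa=\kappa_m,\qquad \alpha=\alpha_m,\qquad q=\frac{m}{2(m-1)},\qquad
B_0=\log m-h_m=\frac{m-1}{m}\log(m-1).
\]
For $|y|\le1$ and $0\le p\le1$, let
\begin{align*}
\tau(y)&=\log2-h\Bigl(\frac{1-y}2\Bigr)=\sum_{l\ge1}\frac{y^{2l}}{2l(2l-1)},\\
\varphi(p)&=\frac m{m-1}\Bigl[\log2-h\Bigl(\frac{1+(m-1)p}m\Bigr)\Bigr]
=2q\,\tau\Bigl(\frac{1-q-p}q\Bigr).
\end{align*}
The function $\varphi$ is convex and nonnegative, with $\varphi(1-q)=0$, $\varphi(0)=2q\kappa$ and $\varphi'(0)=-\log(m-1)$. Sets are identified with their indicator vectors.

\subsection{An inequality for one player}

\begin{lemma}\label{lem:local}
Let $w$ be a probability vector on $[m]$, and let $t>0$ be such that $p_j:=tw_j\le1$ for all~$j$. Put $z_j=w_j+(1-w_j)p_j$ and
\begin{align*}
a&=\log2-\frac1m\sum_jh(z_j),& b&=h_m-\frac1m\sum_jh(w_j),\\
c&=\log m-H(w)-b,& \Delta&=a-b.
\end{align*}
Then \textup{(i)}~$b\le\alpha\Delta$; \textup{(ii)}~$c\le(B_0/\kappa)\Delta$; and \textup{(iii)}~$\sum_j(1-w_j)\varphi(p_j)\le m\Delta$.
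\end{lemma}

\begin{proof}
If $w$ is a point mass, then $z=w$, $\Delta=\kappa$, and all three statements are equalities. Suppose it is not. For $0\le s\le t$ let
\[
\Gamma(s)=\sum_j\bigl[h(w_j+sw_j(1-w_j))-h(w_j)\bigr],
\]
so that $\Gamma(0)=0$ and $m\Delta=m\kappa-\Gamma(t)$. Terms with $w_j=0$ vanish, and for $s<t$,
\begin{align*}
\Gamma'(s)&=\sum_jw_j(1-w_j)\log\frac{(1-w_j)(1-sw_j)}{w_j(1+s-sw_j)},\\
\Gamma''(s)&=-\sum_j\frac{w_j(1-w_j)}{(1+s-sw_j)(1-sw_j)}.
\end{align*}
Let $F$ be either $h$ or the function $y\mapsto y(1-y)$. Since $w_j+w_l\le1$ for $j\ne l$, we have $(w_j-w_l)(F(w_j)-F(w_l))\ge0$. Summing over pairs gives
\begin{equation}\label{cheb}
\sum_jw_jF(w_j)\ge\frac1m\sum_jF(w_j).
\end{equation}

Put $G=\sum_jw_j(1-w_j)>0$, $G_0=1-1/m$, $\ell_0=\log(m-1)$, and
\[
B=\Gamma'(0)=\sum_jw_j(1-w_j)\log\frac{1-w_j}{w_j}=\sum_jw_j\bigl(H(w)-h(w_j)\bigr).
\]
The difference $H(w)-h(w_j)$ is $1-w_j$ times the entropy of a distribution on $m-1$ points. Hence $B=\vartheta G\ell_0$ for some $\vartheta\in[0,1]$. Note that $B_0=G_0\ell_0$.

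Let $\Gamma_0$ be the function $\Gamma$ for the uniform vector; it is defined on $[0,t]$ since $t\le m$. The function $y\mapsto1/((1+s-sy)(1-sy))$ is increasing and convex on $[0,\max_jw_j]$. By~\eqref{cheb}, the mean of the $w_j$ under the weights $w_j(1-w_j)/G$ is at least~$1/m$. Jensen's inequality therefore gives $\Gamma''\le(G/G_0)\Gamma_0''$. Integrating twice,
\[
\Gamma(t)\le Bt+\frac G{G_0}\bigl(\Gamma_0(t)-B_0t\bigr)
=\frac G{G_0}\bigl(\Gamma_0(t)-(1-\vartheta)B_0t\bigr).
\]
We have $\Gamma_0(t)\le m\kappa$ because $h\le\log2$, and $\Gamma_0(t)\le B_0t$ by concavity. So $\Gamma_0(t)\le\vartheta m\kappa+(1-\vartheta)B_0t$. It follows that $\Gamma(t)\le m\kappa B/B_0$, that is,
\begin{equation}\label{key}
\Delta/\kappa\ge1-B/B_0.
\end{equation}

(i) If $\ell=\log((1-y)/y)$, then $h(y)=y(1-y)\zeta(\ell)$, where
\[
\zeta(\ell)=(1+e^{-\ell})\log(1+e^\ell)+(1+e^\ell)\log(1+e^{-\ell})\ge\ell.
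\]
Its derivative $e^\ell\log(1+e^{-\ell})-e^{-\ell}\log(1+e^\ell)$ is increasing and less than~1, because $\log(1+x)/x$ decreases from 1 to~0 on $(0,\infty)$. By Jensen's inequality,
\[
\sum_jh(w_j)\ge G\zeta(\vartheta\ell_0)\ge G\bigl(\zeta(\ell_0)-(1-\vartheta)\ell_0\bigr)
\ge G\vartheta\zeta(\ell_0)=mh_m\frac B{B_0}.
\]
Thus $b\le h_m(1-B/B_0)$, and \eqref{key} gives~(i).

(ii) By~\eqref{cheb}, $c=B_0-H(w)+\frac1m\sum_jh(w_j)\le B_0-B$. Now apply~\eqref{key}.

(iii) The function $s\mapsto m\kappa-\Gamma(s)-\sum_j(1-w_j)\varphi(sw_j)$ vanishes at~0. Its derivative is
\begin{multline*}
\sum_jw_j(1-w_j)\Bigl[\log\frac{(m-1)w_j}{1+s(m-1)w_j}-\log\frac{1-w_j}{1+s(1-w_j)}\Bigr]\\
=\sum_jw_j\Bigl[\frac1{m-1}\sum_{l\ne j}\chi\bigl((m-1)w_l\bigr)-\chi(1-w_j)\Bigr],
\end{multline*}
where $\chi(y)=y\log(y/(1+sy))$ and $\chi(0)=0$. Since $\chi''(y)=1/(y(1+sy)^2)>0$, every bracket in the last sum is nonnegative. So the function is nonnegative at $s=t$.
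\end{proof}

\subsection{Random tuples of winning coalitions}

Fix a family $A\subseteq2^{[n]}$, a set $J\subseteq[n]$ and an integer $k\ge0$. The pair $(A,J)$ is \textbf{$k$-clean} if every intersection of $m$ members of~$A$ either meets~$J$ or has at least $k$ elements. Every pair is 0-clean. A tuple $(X^1,\ldots,X^m)\in A^m$ is \textbf{critical} if $C=\bigcap_jX^j$ misses $J$ and has exactly $k$ elements. \emph{In this subsection $(A,J)$ is assumed to be $k$-clean.}

An \textbf{assignment} for a critical tuple is a vector $W\in\{0,1,\ldots,m\}^n$ such that $W_i=0$ for $i\in C$ and $W_i\in\{j:i\notin X^j\}$ for $i\notin C$. It names, for each player outside~$C$, one coalition that excludes her. Put $Y^j=\{i:W_i\ne j\}$. Then $X^j\subseteq Y^j$ and $\bigcap_jY^j=C$.

\begin{definition}
Suppose there is a critical tuple. Given functions $\psi\colon A\to[0,\infty)$ and $g\colon[n]\to[0,\infty)$, the associated \textbf{Gibbs law} selects a critical tuple and an assignment with probability proportional to
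\begin{equation}\label{gibbs}
\prod_{i\in C}e^{-g(i)}\prod_{j=1}^me^{-\psi(X^j)}q^{|X^j|}(1-q)^{|Y^j\setminus X^j|}.
\end{equation}
\end{definition}

A Gibbs law is invariant under permutations of the index~$j$. It also has the following two properties, where $X_i=(X^1_i,\ldots,X^m_i)$.
\begin{itemize}
\item[(P1)] Given the tuple, the $W_i$ are independent, and the law of $W_i$ depends only on~$X_i$. This holds because all assignments for a tuple have the same weight.
\item[(P2)] Given $W$, the $X^j$ are independent, and $X^j$ equals each $x\in A$ with $x\subseteq Y^j$ with probability proportional to $e^{-\psi(x)}q^{|x|}(1-q)^{|Y^j\setminus x|}$. Indeed, if $x^j\in A$ and $x^j\subseteq Y^j$ for all~$j$, then $\bigcap_jx^j\subseteq C$, and cleanness forces equality. So these sets form a critical tuple with assignment~$W$.
\end{itemize}

We examine player $i$ conditionally on
\[
U_i=(W_{<i},X_{>i}),\qquad\text{or on the coarser}\qquad V_i^j=(Y^j_{<i},X^j_{>i}).
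\]
The variable $U_i$ determines $C\setminus\{i\}$. Since $|C|=k$, \emph{it determines~$C$}. For $v\in\{0,1\}$ let
\[
u_j(v)=\sum_{x\subseteq Y^j_{<i}}e^{-\psi(x,v,X^j_{>i})}q^{|x|}(1-q)^{|Y^j_{<i}\setminus x|},
\]
where $e^{-\psi}$ is read as 0 outside~$A$, and let
\[
p_j=\frac{(1-q)u_j(0)}{(1-q)u_j(0)+qu_j(1)}.
\]
The denominator is almost surely positive, and $p_j$ is a function of~$V_i^j$. By~(P2),
\begin{equation}\label{pj}
\Pr(X_i^j=0\mid U_i,W_i)=p_j\quad\text{whenever }W_i\ne j.
\end{equation}

Suppose $i\notin C$. Summing \eqref{gibbs} over the unobserved variables shows that $w_j:=\Pr(W_i=j\mid U_i)$ is proportional to
\[
u_j(0)\prod_{l\ne j}\bigl((1-q)u_l(0)+qu_l(1)\bigr),
\]
and hence to~$p_j$. We are therefore in the situation of Lemma~\ref{lem:local}, with $t=\sum_jp_j$ and $z_j=\Pr(X_i^j=0\mid U_i)$. Write $a_i,b_i,c_i,\Delta_i$ for the resulting functions of~$U_i$.

If $i\in C$, then $X_i^j=Y_i^j=1$ for all~$j$, and we put $a_i=\log2$, $b_i=\log(m/(m-1))$ and $\Delta_i=a_i-b_i$. Here $b_i\le h_m$ and $\Delta_i\ge\kappa$. In both cases, then,
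\begin{equation}\label{ab}
b_i\le\alpha\Delta_i\qquad\text{and}\qquad a_i\le(1+\alpha)\Delta_i=\frac{\log2}{\kappa}\Delta_i.
\end{equation}

We measure relative entropy against the following \textbf{reference law}, under which different players are independent. The variable $W_i$ is uniform on~$[m]$, so that $Y_i^j=0$ with probability~$1/m$. If $Y_i^j=0$, then $X_i^j=0$; otherwise $X_i^j=1$ with probability~$q$. By the choice of~$q$, the reference law of $X^j$ is~$\mu$.

Write $D(\cdot)$ for relative entropy and $D(\cdot\mid\cdot)$ for its expected conditional version. Conditioning on other players' variables, or on an auxiliary variable, does not change the reference law. By convexity, such conditioning cannot decrease~$D$. Using the symmetry in~$j$, we have for every~$j$
\begin{equation}\label{abc}
\E a_i=D(X_i^j\mid U_i),\qquad \E b_i=D(Y_i^j\mid U_i),\qquad \E c_i=D(W_i\mid Y_i^j,U_i),
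\end{equation}
where the last identity is for $k=0$ only.

\begin{lemma}\label{lem:sum}
Under any Gibbs law, $D(Y^j)+\sum_i\E\Delta_i\le D(X^j)$.
\end{lemma}

\begin{proof}
By the chain rule,
\begin{align*}
D(Y^j_{<i},X^j_{\ge i})-D(Y^j_{\le i},X^j_{>i})
&=D(X_i^j\mid V_i^j)-D(Y_i^j\mid V_i^j)\\
&=D(X_i^j\mid Y_i^j,V_i^j)-D(Y_i^j\mid X_i^j,V_i^j).
\end{align*}
Replace $V_i^j$ by $U_i$ in the last line. The first term is unchanged, by~\eqref{pj}, and the subtracted term cannot decrease. So the expression is at least $D(X_i^j\mid U_i)-D(Y_i^j\mid U_i)=\E\Delta_i$. Summing over~$i$, the left side telescopes to $D(X^j)-D(Y^j)$.
\end{proof}

The next lemma says that either some Gibbs law is well spread, or the critical tuples can be eliminated cheaply.

\begin{lemma}\label{lem:dichotomy}
Let $\lambda\ge1$ and $\eta>0$.
\begin{enumerate}
\item[\textup{(i)}] Either some Gibbs law has $D(X^j)\le\log\lambda$, or some $A'\subseteq A$ with $\mu(A')\le1/\lambda$ contains a member of every critical tuple.
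\item[\textup{(ii)}] Let $k\ge1$. Either some Gibbs law has $D(X^j)\le\log\lambda$ and $\Pr(i\in C)\le\eta$ for all~$i$, or there are $A'\subseteq A$ and $J'\subseteq[n]$, with $\mu(A')\le2/\lambda$ and $|J'|\le2k/\eta$, such that every critical tuple has a member in~$A'$ or a common player in~$J'$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that a critical tuple exists. We prove (ii) first. Let $Q(\psi,g)$ be the sum of the weights~\eqref{gibbs}, and put
\begin{align*}
P(\psi,g)&=m\lambda2^{-n}\sum_{x\in A}\psi(x)+\eta\sum_ig(i),\\
R(\psi,g)&=\min_{\text{critical tuples}}\Bigl(\sum_j\psi(X^j)+\sum_{i\in C}g(i)\Bigr).
\end{align*}
Both $P$ and $R$ are continuous and positively homogeneous, and $\log Q+R$ is bounded below.

Suppose that $P>R$ at every nonzero $(\psi,g)\ge0$. Then $\log Q+P$ tends to infinity with $(\psi,g)$, so it attains a minimum on the nonnegative orthant. Its partial derivatives there are nonnegative. This says that $m\Pr(X^j=x)\le m\lambda2^{-n}$ for all~$x$ and that $\Pr(i\in C)\le\eta$ for all~$i$. The first alternative follows.

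Otherwise, by scaling, there is $(\psi,g)\ge0$ with $P=1\le R$. Then $A'=\{\psi\ge1/(2m)\}$ and $J'=\{g\ge1/(2k)\}$ satisfy the second alternative.

For (i), repeat the argument with $g$ fixed at~0 and take $A'=\{\psi\ge1/m\}$.
\end{proof}

\section{The Main Results}

Both theorems below are shown to be sharp by means of the following design. It is due to \citet{cw90} for $m=3$ and to \citet{vc15} in general. Appendix~\ref{app:design} contains a proof.

\begin{lemma}\label{lem:design}
Fix $m\ge3$, and let $n\to\infty$ through multiples of~$m$. There are $L=\exp(h_mn-o(n))$ ordered partitions $(B_1^u,\ldots,B_m^u)$ of $[n]$, indexed by $u\in[L]$, such that $B_1^{u_1}\cup\cdots\cup B_m^{u_m}=[n]$ only if $u_1=\cdots=u_m$.
\end{lemma}

Given these partitions, put
\[
S_j^u=[n+m]\setminus\bigl(B_j^u\cup\{n+j\}\bigr).
\]
These $mL$ sets are distinct. A collection of at most $m$ of them has empty intersection if and only if it is $\{S_1^u,\ldots,S_m^u\}$ for some~$u$. Indeed, excluding the players $n+1,\ldots,n+m$ requires one set for each~$j$, and Lemma~\ref{lem:design} then applies.

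\subsection{Games whose core is never empty}

\begin{theorem}\label{thm:carrier}
For every fixed $m\ge3$, we have $s_m(\varepsilon)=\varepsilon^{-\alpha_m+o(1)}$ as $\varepsilon\to0$, where $\alpha_m$ is given by~\eqref{constants}. More precisely, there is a constant $C_m$ such that
\[
s_m(\varepsilon)\le C_m\,\varepsilon^{-\alpha_m}\bigl(\log(1/\varepsilon)\bigr)^{\alpha_m+2}
\qquad(0<\varepsilon\le1/2).
\]
\end{theorem}

The main step shows that, under a Gibbs law, the common players cannot be spread thinly over the population.

\begin{prop}\label{prop:common}
Let $(A,J)$ be $k$-clean with $k\ge1$, and consider a Gibbs law with $D(X^j)\le K$. Then
\[
k\le K/\kappa\qquad\text{and}\qquad\max_i\Pr(i\in C)\ge\frac{k\kappa}Ke^{-\alpha K}.
\]
\end{prop}

\begin{proof}
By Lemma~\ref{lem:sum}, $\sum_i\E\Delta_i\le K$. Fix~$j$, and let $C^*$ be the intersection of all members of $A$ included in~$Y^j$. It is a function of~$Y^j$, and $C\subseteq C^*$ by~(P2). If $i\in C^*$, then $u_j(0)=0$ for player~$i$, so $X_i^j=1$ with conditional probability one given~$U_i$. Hence $D(X_i^j\mid U_i)\ge\Pr(i\in C^*)\log2$. By \eqref{ab} and~\eqref{abc},
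\[
k\le\E|C^*|\le\frac1{\log2}\sum_i\E a_i\le\frac K\kappa.
\]

Let $I$ be a uniformly random element of~$C$. Since $I\in C^*$, we have $H(I\mid Y^j)\le\E\log|C^*|\le\log(K/\kappa)$. Since $U_i$ determines~$C$, the variables $I$ and $Y_i^j$ are independent given~$U_i$. Therefore
\begin{align*}
H(I)-H(I\mid Y^j)&=D(Y^j\mid I)-D(Y^j)\le\sum_iD(Y_i^j\mid Y^j_{<i},I)\\
&\le\sum_iD(Y_i^j\mid U_i,I)=\sum_i\E b_i\le\alpha K.
\end{align*}
So some $i$ has $\Pr(I=i)\ge e^{-H(I)}\ge(\kappa/K)e^{-\alpha K}$. Finally, $\Pr(i\in C)=k\Pr(I=i)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:carrier}]
Let $\omega$ be measurable with $\nu(\omega)>m$. Choose a compact set $\mathcal K\subseteq\bar\omega$ with $\mu(\bar\omega\setminus\mathcal K)\le\varepsilon/2$. The open sets ``player $i$ belongs to all $m$ sets'' cover~$\mathcal K^m$. By compactness, there is an $n$ such that any $m$ members of $A_0=\{S\cap[n]:S\in\mathcal K\}$ have a common player. Thus $(A_0,J_0)$ is 1-clean, where $J_0=\emptyset$.

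Fix $\lambda\ge2$. For $k=1,\ldots,n$, we turn the $k$-clean pair $(A_{k-1},J_{k-1})$ into a $(k+1)$-clean pair $(A_k,J_k)=(A_{k-1}\setminus A',J_{k-1}\cup J')$, as follows.

If $k\le(\log\lambda)/\kappa$, apply Lemma~\ref{lem:dichotomy}(ii) with $\eta=k\kappa\lambda^{-\alpha}/(2\log\lambda)$. Proposition~\ref{prop:common} rules out the first alternative. We obtain $A'$ and $J'$ with $\mu(A')\le2/\lambda$ and $|J'|\le4\lambda^\alpha(\log\lambda)/\kappa$.

If $k>(\log\lambda)/\kappa$, apply Lemma~\ref{lem:dichotomy}(i) with $e^{\kappa(k-1)}$ in place of~$\lambda$. The first alternative would give $k\le k-1$ by Proposition~\ref{prop:common}. We obtain $A'$ with $\mu(A')\le e^{-\kappa(k-1)}$, and take $J'=\emptyset$.

Summing over the steps gives
\[
|J_n|\le4\lambda^\alpha\Bigl(\frac{\log\lambda}\kappa\Bigr)^2,\qquad
\mu(A_0\setminus A_n)\le\frac{2\log\lambda}{\kappa\lambda}+\frac{e^\kappa}{(1-e^{-\kappa})\lambda}.
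\]
The pair $(A_n,J_n)$ is $(n+1)$-clean, so any $m$ members of $A_n$ have a common player in~$J_n$. The game $\omega'$ generated by $\{x\cap J_n:x\in A_n\}$ therefore has carrier $J_n$ and $\nu(\omega')>m$. Moreover, $\loss(\omega,\omega')\le\varepsilon/2+\mu(A_0\setminus A_n)$. Taking $\lambda$ to be a sufficiently large multiple of $\varepsilon^{-1}\log(1/\varepsilon)$, depending on~$m$, completes the proof.
\end{proof}

The following example proves the lower bound. In it, the first $n+m$ players point to one further player, whose consent is required.

\begin{example}\label{ex:carrier}
Take distinct players $i_1,\ldots,i_L$ outside $[n+m]$, and let $\omega$ be generated by the sets $S_j^u\cup\{i_u\}$. Any $m$ generators with no common player in $[n+m]$ share some~$i_u$. Hence $\nu(\omega)>m$.

Suppose that $\nu(\omega')>m$ and that $\omega'$ has a carrier $J$ with $|J|\le L/2$. The cylinders
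\[
E_j^u=\{T\subseteq N:T\cap[n+m]=S_j^u,\ i_u\in T\}
\]
are disjoint subsets of~$\bar\omega$, each of measure $2^{-n-m-1}$. Fix $u$ with $i_u\notin J$. Choose $T_j$ uniformly in $E_j^u$ for each~$j$, coupled so that $T_1$ and $T_2$ are complementary outside $[n+m]\cup\{i_u\}$. Then $\bigcap_jT_j=\{i_u\}$ misses~$J$, so some $T_j$ lies outside~$\bar\omega'$. Taking expectations gives $\sum_j\mu(E_j^u\setminus\bar\omega')\ge2^{-n-m-1}$. Consequently
\[
\loss(\omega,\omega')\ge L2^{-n-m-2}=\exp(-\kappa n-o(n)).
\]
For small $\varepsilon$, we can choose $n=(1-o(1))\log(1/\varepsilon)/\kappa$ so that the right side exceeds~$\varepsilon$. Then $s_m(\varepsilon)>L/2=\varepsilon^{-\alpha_m+o(1)}$.
\end{example}

The games in this example are finite and monotonic. The exponent in Theorem~\ref{thm:carrier} is therefore the same if only computable games are considered.

\subsection{Games whose core is rarely empty}

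\begin{theorem}\label{thm:core}
For every $m\ge3$, the exponent $\beta_m$ is finite, and every measurable game satisfies $\delta_m(\omega)\ge d_m(\omega)^{\beta_m}$. We have
\[
\beta_3=\frac{\log32}{\log(32/27)}
\qquad\text{and}\qquad
\frac{\log m!-h_m}{\kappa_m}\le\beta_m\le m\log_2m+O(m).
\]
In particular, $\beta_m=m\log_2m+O(m)$.
\end{theorem}

The proof compares a random ranking with a random assignment. Index the alternatives by the integers modulo~$m$. For one uniformly random ranking, let $x_j=1$ if alternative $j$ is preferred to alternative $j+1$, and $x_j=0$ otherwise. For $\Lambda>0$ and $v_0,v_1\ge0$, define
\[
M(v_0,v_1)=\max_{0\le p\le1}v_0^{\,p}\,v_1^{1-p}\,e^{-\Lambda\varphi(p)}\qquad(0^0=1).
\]
This function is homogeneous of degree one and nondecreasing in both arguments. When $v_0\le v_1$, the maximum is attained at some $p\le1-q$. The next inequality takes the place of reverse hypercontractivity in the work of \citet{mossel12} and \citet{keller12}.

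\begin{lemma}\label{lem:ranking}
Let $\Lambda=(\log2)/(3\kappa)$ if $m=3$. If $m\ge4$, let $\Lambda=\log_2m+\Lambda_0$, where $\Lambda_0$ is a sufficiently large absolute constant. Whenever $0\le f_j(0)\le f_j(1)$ for all~$j$,
\begin{equation}\label{ranking}
\E\prod_jf_j(x_j)\ge\frac1m\sum_{l=1}^mf_l(0)\prod_{j\ne l}M\bigl(f_j(0),f_j(1)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
If some $f_j(1)=0$, both sides vanish. So we may assume that $f_j(1)=1$ and $f_j(0)=r_j\in[0,1]$. The case $m\ge4$ is treated in Appendix~\ref{app:ranking}.

For $m=3$, the vector $x$ is uniform on the six nonconstant vectors. By the inequality of arithmetic and geometric means, the left side of \eqref{ranking} is
\[
\frac13\sum_lr_l\cdot\frac12\sum_{j\ne l}\frac{1+r_j}2
\ \ge\ \frac13\sum_lr_l\prod_{j\ne l}\sqrt{\frac{1+r_j}2}.
\]
It remains to check that $M(r,1)\le\sqrt{(1+r)/2}$. Let $0\le p\le1/4$ and $y=1-4p$. The weighted inequality of means gives $(1+r)/2\ge r^{2p}e^{-\tau(y)}$. Also,
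\[
2\Lambda\varphi(p)=\frac{\tau(1)\,\tau(y/3)}{\tau(1/3)}\ge\tau(y).
\]
The last inequality holds because $\tau$ is a power series with nonnegative coefficients, which makes $s\mapsto\log\tau(e^s)$ convex. Together these give $r^pe^{-\Lambda\varphi(p)}\le\sqrt{(1+r)/2}$.
\end{proof}

For a measurable family $A$ closed under supersets, let $Z(A)$ be the probability that, for every~$j$, the set of players preferring alternative $j$ to $j+1$ belongs to~$A$. When $A=\bar\omega$, this event leaves every alternative dominated. Hence $\delta_m(\omega)\ge Z(\bar\omega)$.

\begin{prop}\label{prop:count}
Let $A\subseteq2^{[n]}$ be closed under supersets, and take $k=0$ and $J=\emptyset$. If some Gibbs law has $D(X^j)\le K$, then $Z(A)\ge e^{-\beta K}$, where $\beta=B_0/\kappa+m\Lambda$.
\end{prop}

\begin{proof}
Let $F_0$ be the indicator of~$A$. For $v\in\{0,1\}^n$ and $i=1,\ldots,n$, define
\[
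F_i(v)=\begin{cases}F_{i-1}(v)&\text{if }v_i=0,\\
M\bigl(F_{i-1}(v\setminus\{i\}),F_{i-1}(v)\bigr)&\text{if }v_i=1.\end{cases}
\]
Each $F_i$ is nondecreasing in the coordinates after~$i$. Apply Lemma~\ref{lem:ranking} to players $1,\ldots,n$ in turn, each time holding the other coordinates fixed. This shows that $Z(A)$ is at least the mean of $\prod_jF_n(Y^j)$ for $W$ uniform on~$[m]^n$. By Jensen's inequality,
\begin{equation}\label{jensen}
\log Z(A)\ge\sum_j\E\log F_n(Y^j)-D(W),
\end{equation}
where expectations now refer to the Gibbs law.

Condition on $(U_i,W_i)$, and take $p=p_j$ in the definition of~$M$. By~\eqref{pj},
\[
\E\log F_i(Y^j_{\le i},X^j_{>i})\ge\E\log F_{i-1}(Y^j_{<i},X^j_{\ge i})-\Lambda\,\E\bigl[(1-w_j)\varphi(p_j)\bigr],
\]
where $w_j$ and $p_j$ refer to player~$i$. Since $F_0(X^j)=1$, Lemmas \ref{lem:local}(iii) and~\ref{lem:sum} give
\[
\sum_j\E\log F_n(Y^j)\ge-m\Lambda\sum_i\E\Delta_i\ge-m\Lambda K.
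\]

It remains to bound $D(W)=D(Y^j)+D(W\mid Y^j)$. By~(P1), $W_{>i}$ is independent of $W_i$ given~$U_i$. Hence
\[
D(W\mid Y^j)=\sum_iD(W_i\mid Y^j,W_{<i})\le\sum_iD(W_i\mid Y_i^j,U_i,W_{>i})=\sum_i\E c_i.
\]
Since $B_0\ge\kappa$, Lemmas \ref{lem:local}(ii) and~\ref{lem:sum} give
\[
D(W)\le\frac{B_0}\kappa\Bigl(D(Y^j)+\sum_i\E\Delta_i\Bigr)\le\frac{B_0}\kappa K.
\]
Substitute both bounds in~\eqref{jensen}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Let $\beta$ be as in Proposition~\ref{prop:count}. First let $\omega$ be generated by a family $A\subseteq2^{[n]}$ closed under supersets, and suppose $d=d_m(\omega)>0$. Apply Lemma~\ref{lem:dichotomy}(i) with $k=0$, $J=\emptyset$ and $\lambda>1/d$. Under the second alternative, $A\setminus A'$ would generate a finite game with Nakamura number greater than~$m$ and loss less than~$d$. So the first alternative holds, and $Z(A)\ge\lambda^{-\beta}$. Letting $\lambda$ decrease to $1/d$ gives $Z(A)\ge d^\beta$.

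For a general measurable game, let $A^{(n)}$ consist of the $x\subseteq[n]$ such that $\bar\omega$ has conditional probability at least $1/2$ given the initial segment~$x$. This family is closed under supersets. By martingale convergence, the corresponding subset of $2^N$ differs from $\bar\omega$ by a set of measure $\epsilon_n\to0$. Replacing one by the other changes $Z$ by at most $m\epsilon_n$ and $d_m$ by at most~$\epsilon_n$. Hence $\delta_m(\omega)\ge Z(\bar\omega)\ge d_m(\omega)^\beta$.

It follows that $\beta_m\le\beta=m\log_2m+O(m)$, and the infimum defining $\beta_m$ is attained by continuity. For $m=3$,
\[
\beta=\frac{\log6-h_3}{\kappa_3}=\frac{\log32}{\log(32/27)}.
\]

For the lower bound, let $\omega$ be generated by the sets~$S_j^u$. The coupling of Example~\ref{ex:carrier}, without the players~$i_u$, gives
\[
d_m(\omega)\ge L2^{-n-m}=\exp(-\kappa n-o(n)).
\]
If the core is empty, dominance has a cycle of length at most~$m$, and no player agrees with all its steps. The cycle must therefore have length~$m$, with its steps supported by $S_1^u,\ldots,S_m^u$ in some order, for some~$u$. Each player in $[n+m]$ then agrees with $m-1$ specified steps, which determines her ranking. There are at most $(m!)^2L$ choices of the cycle, the order and~$u$. Thus
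\[
\delta_m(\omega)\le(m!)^2L\,(m!)^{-n-m}=\exp\bigl(-(\log m!-h_m)n+o(n)\bigr).
\]
Letting $n\to\infty$ gives $\beta_m\ge(\log m!-h_m)/\kappa$. This equals the upper bound for $m=3$, and it is at least $m\log_2m-O(m)$ in general.
\end{proof}

Since the loss satisfies the triangle inequality, the two theorems can be combined.

\begin{cor}
Let $m\ge3$, let $\omega$ be any measurable game, and let $0<\varepsilon\le1/2$. There is a game $\omega'$ with $\nu(\omega')>m$ and a carrier of at most $s_m(\varepsilon/2)=\varepsilon^{-\alpha_m+o(1)}$ players such that
\[
\loss(\omega,\omega')\le\delta_m(\omega)^{1/\beta_m}+\varepsilon.
\]
\end{cor}

\appendix

\section{A Family of Partitions}\label{app:design}

We prove Lemma~\ref{lem:design} by the hashing method of \citet{cw90} and \citet{vc15}. We use the construction of \citet{behrend46} in the following standard form. For fixed~$m$ and large~$P$, there is a set $V$ of $P^{1-o(1)}$ integers in $[1,P/m)$ in which $v_1+\cdots+v_{m-1}=(m-1)v_m$ holds only if all the $v_j$ are equal.

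Write $n=m\ell$. Choose a prime $P$ between $P_0$ and $2P_0$, where
\[
P_0=2m^m(m-1)^{(m-1)\ell/(m-2)}.
\]
Choose $t_1,\ldots,t_n$ and $c_1,\ldots,c_{m-1}$ independently and uniformly modulo~$P$. Put $t(B)=\sum_{i\in B}t_i$ and $c_m=-t([n])-\sum_{j<m}c_j$.

Consider ordered partitions $B=(B_1,\ldots,B_m)$ of $[n]$ into sets of size~$\ell$. Say that $B$ \emph{survives} if $c_j+t(B_j)\in V$ for $j<m$ and $c_m+t(B_m)\in-(m-1)V$. These $m$ values sum to zero. So $B$ survives exactly when there is a single $v\in V$ with $c_j+t(B_j)=v$ for all $j<m$. This event has probability $|V|P^{1-m}$ and is independent of~$t$.

Suppose that $B$ survives, and let $B'\ne B$ satisfy $B'_j=B_j$ for some~$j$. If $B'$ survives too, it has the same~$v$, so $t(B'_j)=t(B_j)$ for all~$j$. Form a directed multigraph on $[m]$ with an edge from $j$ to $l\ne j$ for each element of $B_j\cap B'_l$. Let $s_1,\ldots,s_r$ be the sizes of its connected components. All are at most $m-1$, and at least one exceeds~1.

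The linear conditions on $t$ are given by the incidence matrix of this graph, which has rank $\sum_i(s_i-1)$. They therefore hold with probability $\prod_iP^{1-s_i}$. At most $\prod_is_i^{s_i\ell}$ partitions $B'$ give rise to a specified set of components, and there are at most $m^m$ such sets. Since $s^{s/(s-1)}$ increases with~$s$,
\[
s^{s\ell}P^{1-s}\le(2m^m)^{1-s}\qquad(1\le s\le m-1).
\]
Hence, given that $B$ survives, the probability that some such $B'$ survives is at most~$1/2$. If none does, call $B$ \emph{isolated}. For some choice of $t$ and~$c$, the number of isolated survivors is at least
\[
\frac12\cdot\frac{n!}{(\ell!)^m}\,|V|P^{1-m}
=\exp\bigl(n\log m-(m-1)\ell\log(m-1)-o(n)\bigr)=\exp(h_mn-o(n)).
\]

Take this many isolated survivors as the partitions~$B^u$. If $B_1^{u_1},\ldots,B_m^{u_m}$ cover $[n]$, they form a partition. It survives, because survival is a condition on each part separately. It shares its $j$th part with~$B^{u_j}$, so it equals $B^{u_j}$ for every~$j$. Thus $u_1=\cdots=u_m$.\qed

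\section{Rankings of Four or More Alternatives}\label{app:ranking}

We prove Lemma~\ref{lem:ranking} for $m\ge4$. By continuity, we may assume that $f_j(1)=1$ and $f_j(0)=e^{-\theta_j}$ with $0\le\theta_j<\infty$. Let $Z$ and $T$ be the left and right sides of~\eqref{ranking}. Write $\|\cdot\|$ for the Euclidean norm and $M(s)=M(e^{-s},1)$ for $s\ge0$.

The function $M(s)$ is nonincreasing, and $e^sM(s)$ is nondecreasing. Since $\tau(y)\ge y^2/2$ and $q\le2/3$,
\begin{equation}\label{Mquad}
\log M(s)\le-(1-q)s+\max_y\,(qys-q\Lambda y^2)\le-(1-q)s+\frac{s^2}{6\Lambda}.
\end{equation}
For $s\ge\Lambda\log(m-1)$, the maximum defining $M(s)$ is attained at $p=0$, and so $\log M(s)=-2q\Lambda\kappa\le-\Lambda\kappa$.

We begin with an estimate for a path of comparisons. Its proof adapts the change of variables of \citet{stanley77}. Put
\[
M_1(s)=\max\Bigl\{\frac{1-e^{-s}}s,\ \frac{e^{-5}}m\Bigr\}\le1,\qquad M_1(0)=1.
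\]

\begin{claim}\label{cl:path}
If $y_0,\ldots,y_{m-2}$ are independent and uniform on $[0,1]$, and $s_1,\ldots,s_{m-2}\ge0$, then
\[
\E\exp\Bigl(-\sum_js_j\mathbf 1[y_{j-1}<y_j]\Bigr)\ge\prod_jM_1(s_j).
\]
\end{claim}

\begin{proof}
Let $S$ be the set of $j$ with $M_1(s_j)=e^{-5}/m$. Consider the following Markov chain, started from a uniform~$y_0$. If $j\in S$, then $y_j$ is uniform on $[(1-1/m)y_{j-1},y_{j-1}]$. If $j\notin S$, then $y_j=y_{j-1}-v_j$ modulo~1, where $v_j$ is independent of the past and has density proportional to $e^{-s_jv}$ on $[0,1]$. Each $y_j$ has density at most $\rho=(1-1/m)^{-|S|}$. We have $\rho\le e$ and $\rho-1\le2|S|/(m-1)$.

By Jensen's inequality, the logarithm of the left side is at least the mean of the exponent under this chain, minus the relative entropy of the chain with respect to the uniform law.

A step $j\in S$ never ascends. It contributes $-\E\log(m/y_{j-1})\ge-\log m-e$. A step $j\notin S$ ascends with probability at most $\rho\,\E v_j$, and its relative entropy is $-s_j\E v_j-\log M_1(s_j)$. Since $s_j\E v_j\le1$, it contributes at least $\log M_1(s_j)-(\rho-1)$. The terms $\rho-1$ total at most $2|S|$. As $e+2<5$, the claim follows.
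\end{proof}

\begin{claim}\label{cl:large}
There is an absolute constant $R$ such that, for all sufficiently large $\Lambda_0$, we have $Z\ge T$ whenever $\|\theta\|\ge R$.
\end{claim}

\begin{proof}
If alternative $l+1$ is ranked first, then $x_l=0$, $x_{l+1}=1$, and the other alternatives are ranked uniformly. Claim~\ref{cl:path} and $M_1\le1$ give
\[
Z\ge\frac1m\sum_le^{-\theta_l}\prod_{j\ne l}M_1(\theta_j).
\]
We estimate $\gamma(s)=\log M_1(s)-\log M(s)$ for large~$\Lambda_0$, using~\eqref{Mquad} and
\[
\frac{1-e^{-s}}s\ge\max\Bigl\{e^{-s/2}\Bigl(1+\frac{s^2}{24}\Bigr),\ \frac1{1+s}\Bigr\}.
\]
\begin{itemize}
\item If $s\le40$, then
$\gamma(s)\ge\log(1+\frac{s^2}{24})-\frac s{2(m-1)}-\frac{s^2}{6\Lambda}\ge\frac{s^2}{800}-\frac{20}{m-1}$.
\item If $40\le s\le\Lambda$, then $\gamma(s)\ge s/6-\log(1+s)\ge s/20$.
\item If $\Lambda\le s\le\Lambda\log(m-1)$, then $\gamma(s)\ge\Lambda/6-\log(1+\Lambda^2)\ge\Lambda_0/20$.
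\item If $s\ge\Lambda\log(m-1)$, then $\gamma(s)\ge\Lambda\kappa-\log m-5=\Lambda_0\kappa-h_m\log_2m-5\ge\Lambda_0/20$. Here we use that $\kappa>1/8$ and that $h_m\log_2m$ is bounded.
\end{itemize}
In all cases $\gamma(s)\ge\min\{s^2,s,\Lambda_0\}/800-20/(m-1)$.

Let $l^*$ maximize $\theta_l$. For $l\ne l^*$ we have $\sum_{j\ne l}\theta_j^2\ge R^2/2$. The function $y\mapsto\min\{y,\sqrt y,\Lambda_0\}$ is nondecreasing and subadditive, so
\[
\sum_{j\ne l}\gamma(\theta_j)\ge\frac{\min\{R^2/2,R/\sqrt2,\Lambda_0\}}{800}-20\ge\log2
\]
when $R$ and $\Lambda_0$ are large. Thus $Z$ is at least twice the sum of the terms $l\ne l^*$ of~$T$. The term $l^*$ is the smallest term of~$T$, because $e^sM(s)$ is nondecreasing. Hence $Z\ge T$.
\end{proof}

\begin{claim}
Let $R$ be as in Claim~\ref{cl:large}. For all sufficiently large $\Lambda_0$, we have $Z\ge T$ whenever $\|\theta\|\le R$.
\end{claim}

\begin{proof}
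Both sides equal 1 at $\theta=0$, so assume $\theta\ne0$. Let $\bar\theta$ be the mean of the $\theta_j$, and put $\theta'_j=\theta_j-\bar\theta$. The variable $\sum_j\theta_j(x_j-1/2)$ is symmetric, as one sees by reversing the ranking. Cyclically adjacent $x_j$ have covariance $-1/12$, and other pairs are independent. The covariance matrix therefore has eigenvalues $(3-2\cos(2\pi l/m))/12$, and the variance $\sigma^2$ of this variable satisfies
\begin{equation}\label{variance}
R^2\ge\sigma^2\ge\frac{m\bar\theta^2+(3-2\cos(2\pi/m))\|\theta'\|^2}{12}\ge\frac{\|\theta\|^2}{12}.
\end{equation}
By symmetry and the convexity of $y\mapsto\cosh\sqrt y$, we have $Z\ge e^{-m\bar\theta/2}\cosh\sigma$.

Put $\xi_l=-q\theta'_l$. Since $q-1/2=q/m$, inequality~\eqref{Mquad} gives
\[
T\le e^{-m\bar\theta/2}\,e^{2\sigma^2/\Lambda}\cdot\frac1m\sum_le^{\xi_l}.
\]
The $\xi_l$ have mean zero and mean square $v=q^2\|\theta'\|^2/m$. By~\eqref{variance},
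\[
\frac{2v}{\sigma^2}\le\frac{6m}{(m-1)^2(3-2\cos(2\pi/m))}\le\frac89.
\]
The last inequality is checked directly for $4\le m\le8$, and for $m\ge9$ it follows from $6m/(m-1)^2\le27/32$.

Also $\xi^*:=\max_l\xi_l\le\sigma$. Indeed, $0\le\xi^*\le q\bar\theta$, and $q^2\le m/12$ for $m\ge5$. For $m=4$, we have $(\xi^*)^2\le3v$, and \eqref{variance} reads $\sigma^2\ge\frac34(q\bar\theta)^2+\frac94v$.

Since $(e^y-1-y)/y^2$ is increasing on the real line,
\[
\frac1m\sum_le^{\xi_l}\le1+v\,\frac{e^\sigma-1-\sigma}{\sigma^2}\le1+\frac89(\cosh\sigma-1).
\]
Consequently
\[
\log\frac ZT\ge\log\frac{\cosh\sigma}{1+\frac89(\cosh\sigma-1)}-\frac{2\sigma^2}\Lambda.
\]
For $0<\sigma\le R$, the first term on the right is at least $\sigma^2$ times a positive constant depending only on~$R$. So the right side is nonnegative when $\Lambda_0$ is large.
\end{proof}

The last two claims complete the proof of Lemma~\ref{lem:ranking}.

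\end{document}
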